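\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\U{\mathbb U}
\def\F{\mathbb F}
\def\cL{\mathcal L}
\def\cH{\mathcal H}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cC{\mathcal C}
\def\cJ{\mathcal J}
\def\err{\mathrm{err}}
\def\PS{\mathsf{PSPACE}}
\def\MA{\mathsf{MA}}

\title{The computational cost of a terminal law constraint\\ in stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

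\begin{document}
\maketitle

\begin{abstract}
This paper studies the complexity of high-dimensional stochastic control with constraints in law. We control a $d$-dimensional Ornstein--Uhlenbeck process started from its invariant law. The controlled drift is bounded by one in $\ell^1$ norm and the running cost is bounded by one. Without constraint, or with feasible bounded expectation constraints, the problem is solved up to an error $\delta$ by a Monte Carlo method which is polynomial in $d$, $1/\delta$ and the number of constraints. We prove that prescribing the terminal law destroys this property. Let the control be additive and range over a box, let the cost be a smooth function of time and state, and let the target be the initial law. Then every randomized algorithm needs, in the worst case, $2^{cd/\log d}$ evaluations of the cost to reach accuracy $d^{-C}$. If the cost is given by a ReLU network, the corresponding approximate decision problem is $\PS$-complete. The lower bounds extend to the entropy penalized problem with parameter at most $d^{-C}$. Conversely, when the target is reachable and its density can be evaluated, any fixed accuracy is reached with a number of evaluations which is polylogarithmic in $d$.
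\end{abstract}

\medskip\noindent{\bf 2020 AMS-classification}: 93E20; 49Q22; 65C05; 65Y20; 68Q17.

\section{Introduction}

Constraints on the law of a controlled diffusion are of two main kinds. One may bound finitely many expectations, as in \cite{PTZ}. One may also prescribe a whole marginal, as in stochastic optimal transport \cite{MT,TT} and in the Schr\"odinger problem \cite{Leonard}. In applications the state often has many components, which calls for Monte Carlo or deep learning methods, see e.g.\ \cite{GPW}.

Bourdais, Oudjane and Russo \cite{BOR2}, extending \cite{BOR1}, treat both kinds of constraints in one framework. They split the unknown probability measure in two and penalize the relative entropy between the copies. Under a stability condition they prove that an alternating minimization converges to the penalized value. They test a Monte Carlo version on a demand-side management model, in which a mean-reverting process with controls in a box must return to its initial Gaussian law. Their analysis leaves open whether this method, or any other, can solve such problems at a cost which is polynomial in the dimension and in the inverse accuracy.

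We answer this question for problems of the form
\begin{equation}\label{eq:problem}
J^*:=\inf_{\P\in\mathcal K\cap\mathcal P_\U(\gamma)}J(\P)\quad\text{with}\quad J(\P):=\E^\P\Big[\int_0^1f(t,X_t,\nu_t)\,dt\Big].
\end{equation}
Here $\gamma$ is the standard Gaussian law on $\R^d$, the set $\mathcal K$ expresses the constraint, and under $\P\in\mathcal P_\U(\gamma)$,
\begin{equation}\label{eq:dynamics}
dX_t=\big(b(t,X_t,\nu_t)-\tfrac12X_t\big)dt+dB_t,\qquad X_0\sim\gamma .
\end{equation}
We assume $|b|_1\le1$ and $|f|\le1$. These bounds make the unconstrained problem tractable, so that any difficulty is due to $\mathcal K$. Our lower bounds concern the special case
\begin{equation}\label{eq:model}
\inf\Big\{\E\int_0^1V(t,X_t)\,dt\ :\ dX_t=(\nu_t-\tfrac12X_t)dt+dB_t,\ \ |\nu_t|_\infty\le\tfrac1d,\ \ X_0\sim\gamma,\ X_1\sim\gamma\Big\}.
\end{equation}
Its only datum is the function $V$, with $|V|\le1$. It is a convex problem, and the control $\nu=0$ is feasible.

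The paper makes two contributions. The main one, Theorem \ref{th:lower}, is that Problem \eqref{eq:model} is intractable in the worst case. Accuracy $d^{-C}$ requires $2^{cd/\log d}$ evaluations of $V$, and is $\PS$-hard when $V$ is given by a network. This holds even if the constraint may be violated by $d^{-C}$, and also for the penalized problem of \cite{BOR2} with parameter at most $d^{-C}$. The second one, Theorem \ref{th:upper}, is an algorithm for feasible instances of \eqref{eq:problem}. It is polynomial for bounded expectation constraints. For a terminal law with known density it needs polynomial memory, and polylogarithmically many evaluations in $d$ at fixed accuracy. Thus the constraint $X_1\sim\gamma$ alone moves \eqref{eq:model} from randomized polynomial time to $\PS$-completeness, see Corollary \ref{coro:main}.

Let us describe the method. A control as weak as ours cannot guide a typical particle through a long sequence of choices. However, if the terminal law is prescribed, all the mass which is moved must be replaced. Different particles can then perform different steps of a long cycle, and the constraint forces these steps to be consistent. We make the cycle execute an interactive proof. The controller plays the prover, and the Brownian motion tosses the coins of the verifier. For the effect to be visible at polynomial accuracy, the honest prover must visit a polynomial fraction of all states. The sum-check protocol over a small field has this property.

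We now review related work. Polynomial algorithms for semilinear heat equations with gradient-dependent nonlinearities are due to Hutzenthaler, Jentzen and Kruse \cite{HJK}, under a summability condition similar to our $\ell^1$ bound; see also \cite{HN,Poly}. The unconstrained case of Theorem \ref{th:upper} is a variant of their result, and the extension to expectation constraints uses the stochastic subgradient method \cite{NJLS}. Lower bounds for dynamic programming go back to \cite{PT,CT}. They concern models which are already hard without constraint. Hardness results for static transport problems are proved in \cite{AB,TSKN}. A link between self-transport and ergodic control is studied in \cite{STH}, where the common marginal is optimized instead of prescribed. To our knowledge, no separation between control with and without a terminal law constraint was known.

Several tools are borrowed from complexity theory. The interactive proofs are those of \cite{LFKN,Shamir,Shen}, and proof systems were used for the inapproximability of stochastic problems in \cite{CFLS}. The linear algebra behind the oracle bound comes from \cite{JKRS,AW}. The idea of running an iterative method for a large saddle point problem in polynomial space appears e.g.\ in \cite{GW}. The main new step is Proposition \ref{prop:embedding}, which realizes an interactive proof within \eqref{eq:model}, the terminal constraint being satisfied exactly.

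Section \ref{sec:notations} fixes the notations. Section \ref{sec:problem} defines the computational problem and states the results. The lower bounds are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}. Two Monte Carlo estimates are postponed to the Appendices.

\section{Notations, definitions and classical results}\label{sec:notations}

\begin{itemize}
\item $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell^1$ and $\ell^\infty$ norms on $\R^d$. The canonical basis is $(\mathbf e_i)$, and $\mathbf 1:=\sum_i\mathbf e_i$.
\item $c$, $C$ and the constants in $O(\cdot)$ are positive and universal. They may change from line to line.
\item $\gamma$ is the standard Gaussian law in any dimension, $\gamma(h):=\int h\,d\gamma$, and $\Phi$ is the one-dimensional distribution function. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\gamma)$ and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$.
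\item For a vector field $\theta$ we set $\nabla^*\theta:=x\cdot\theta-\mathrm{div}\,\theta$. The Ornstein--Uhlenbeck generator is $\cL:=-\frac12\nabla^*\nabla$, and $(S_r)_{r\ge0}$ is its semigroup.
\item A \emph{network} is a ReLU network with rational weights. Its \emph{size} is the number of bits in its description. For the classes $\PS$ and $\MA$ we refer to \cite{AroraBarak}.
\end{itemize}

We have $\nabla S_r=e^{-r/2}S_r\nabla$. If $h$ is bounded and Borel and $G\sim\gamma$, then
\begin{equation}\label{eq:gradient}
\nabla S_rh(x)=\kappa(r)\,\E\big[h\big(e^{-r/2}x+\sqrt{1-e^{-r}}\,G\big)G\big],\qquad\kappa(r):=(e^r-1)^{-1/2}\le r^{-1/2}.
\end{equation}
In particular $|\nabla S_rh|\le r^{-1/2}\sup|h|$.

\begin{lemma}\label{lemma:duhamel}
Let $dX_t=(b_t-\frac12X_t)dt+dB_t$ and $X_0\sim\gamma$, where $(b_t)$ is bounded and progressively measurable.
\begin{enumerate}
\item For every bounded Borel function $h$,
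\begin{equation}\label{eq:duhamel}
\E[h(X_t)]=\gamma(h)+\int_0^t\E\big[b_r\cdot\nabla S_{t-r}h(X_r)\big]dr.
\end{equation}
\item Let $b_t=b(t,X_t)$. Let $\rho$ be a bounded Borel function such that $\langle\rho_t,h\rangle=\gamma(h)+\int_0^t\langle\rho_r,b(r,\cdot)\cdot\nabla S_{t-r}h\rangle dr$ for all $t$ and $h$. Then $X_t\sim\rho_t\gamma$ for all $t$.
\item If $|b_t|\le1$, then for $t\le1$ the law of $X_t$ has a density $\rho_t$ with respect to $\gamma$, and $\|\rho_t\|_2^2\le e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1.\ is It\^o's formula for $S_{t-r}h(X_r)$, extended from smooth $h$ by a monotone class argument. In item 2., the variation distance $D_t$ between the two measures satisfies $D_t\le\sup|b|\int_0^t(t-r)^{-1/2}D_r\,dr$, so it vanishes. Item 3.\ holds because the Girsanov density has second moment at most $e$.
\end{proof}

\section{From the control problem to the computational problem}\label{sec:problem}

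\subsection{Description of the optimization problem}

\begin{hyp}\label{hyp:coef}
(Bounded coefficients). $\U$ is a compact subset of a Euclidean space. The functions $b$ and $f$ are Borel on $[0,1]\times\R^d\times\U$ and continuous in $u$, with $|b|_1\le1$ and $|f|\le1$.
\end{hyp}

An element $\P$ of $\mathcal P_\U(\gamma)$ is a weak solution of \eqref{eq:dynamics} on some filtered probability space, with a progressively measurable $\U$-valued control $\nu$. Randomized controls are thus allowed. We denote by $\rho_t^\P$ the density of $X_t$ with respect to $\gamma$. By Girsanov's theorem, each Borel feedback $u:[0,1]\times\R^d\to\U$ defines an element $\P^u$.

We consider the three examples of constraints listed in \cite{BOR2}. Each is written $\mathcal K=\{\err(\P)=0\}$.
\begin{itemize}
\item[(K1)] No constraint: $\err(\P):=0$.
\item[(K2)] Expectation constraints: $\err(\P):=\max_{i\le m}(\E^\P[\psi_i(X_1)])^+$, where the $\psi_i$ are Borel and $|\psi_i|\le1$.
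\item[(K3)] Prescribed terminal law $\lambda\gamma$: $\err(\P):=\|\rho_1^\P-\lambda\|_1$.
\end{itemize}
In cases (K1) and (K3) we set $m:=1$.

\begin{hyp}\label{hyp:feas}
(Feasibility). There is $\P\in\mathcal P_\U(\gamma)$ with $\err(\P)=0$.
\end{hyp}

Problem \eqref{eq:model} is the case (K3) with $\lambda=1$, $\U=[-1/d,1/d]^d$, $b=u$ and $f=V$. It satisfies both hypotheses. Its entropy penalized version in the sense of \cite{BOR2} is
\begin{equation}\label{eq:penalized}
\cJ_\epsilon^*:=\inf\Big\{\E^\Q\int_0^1V(t,X_t)\,dt+\frac1\epsilon H(\Q|\P)\ :\ \P\in\mathcal P_\U(\gamma),\ \ X_1\sim\gamma\text{ under }\Q\Big\},
\end{equation}
where $H$ is the relative entropy.

\subsection{Approximate solutions and main results}

\begin{definition}\label{def:approx}
($\delta$-solution and $\delta$-value). Let $\delta\in(0,1]$ and $J^\delta:=\inf\{J(\P):\err(\P)\le\delta\}$. A \emph{$\delta$-solution} is an element $\P$ with $\err(\P)\le\delta$ and $J(\P)\le J^*+\delta$. A \emph{$\delta$-value} is a number in $[J^\delta-\delta,J^*+\delta]$.
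\end{definition}

Every number within $\delta$ of $J^*$ is a $\delta$-value, and so is the cost of every $\delta$-solution. By Pinsker's inequality, a $(\delta^2/2,\delta)$-approximate solution in the sense of \cite{BOR2} is a $\delta$-solution.

Algorithms may be adaptive and randomized. In the \emph{oracle model} they compute with real numbers, draw standard random variables, and access the data through \emph{calls}. A call at $(t,x,p)$ returns a minimizer $u^*(t,x,p)$, Borel in its arguments, of
\begin{equation}\label{eq:hamiltonian}
\cH(t,x,p):=\min_{u\in\U}\{b(t,x,u)\cdot p+f(t,x,u)\}.
\end{equation}
It also returns the values of $b$ and $f$ at this minimizer, and the values $\psi_i(x)$ or $\lambda(x)$. For Problem \eqref{eq:model} we take $u^*_j=-\mathrm{sign}(p_j)/d$, so that a call is an evaluation of $V$. Statements about networks refer to Turing machines.

\begin{theorem}\label{th:lower}
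There are $c,C>0$ such that the following holds for Problem \eqref{eq:model}, with $d$ large and $\delta=d^{-C}$.
\begin{enumerate}
\item No algorithm making fewer than $2^{cd/\log d}$ calls returns a $\delta$-value with probability at least $2/3$ for every smooth $1$-Lipschitz $V$ with $|V|\le1$. This remains true if a call also returns all the derivatives of $V$ at the point.
\item If $V$ is given by a network with values in $[-1,1]$, computing a $\delta$-value is $\PS$-hard.
\item For any $\epsilon\in(0,\delta]$, both statements also hold for the task of computing $\cJ_\epsilon^*$ within $\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:upper}
Assume Hypotheses \ref{hyp:coef} and \ref{hyp:feas}, and let $\delta\in(0,1]$. In the oracle model there is an algorithm which returns a $\delta$-value with probability at least $9/10$, at the following cost.
\begin{enumerate}
\item In cases (K1) and (K2), it uses at most $(2dm/\delta)^C$ calls and operations.
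\item In case (K3), it uses at most $(2\log(3d))^{C\delta^{-3}\log(2/\delta)}$ calls and stores at most $(2d/\delta)^C$ numbers.
\end{enumerate}
At the same cost one can evaluate, at any point, a randomized feedback which defines a $\delta$-solution.
\end{theorem}

\begin{coro}\label{coro:main}
Consider Problem \eqref{eq:model}, where $V$ is a network with values in $[-1,1]$ and the integers $d$ and $1/\delta$ are written in unary.
\begin{enumerate}
\item Given a rational number $j_0$, distinguishing between $J^*\le j_0$ and $J^\delta>j_0+2\delta$ is $\PS$-complete. If the constraint $X_1\sim\gamma$ is removed, it can be done in randomized polynomial time.
\item Suppose that every instance has a $\delta$-solution $\P^u$, where $u$ is a network whose size is bounded by a fixed polynomial in the size of the instance. Then $\PS=\MA$.
\end{enumerate}
\end{coro}

\section{Lower bounds for a prescribed terminal law}\label{sec:lower}

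The proof of Theorem \ref{th:lower} requires two reductions, which meet at the following discrete problem.

Fix a subset $\Gamma$ of $\{1,\dots,d\}$, whose elements are called \emph{coins}. A \emph{type} $k$ consists of a direction $i\le d$, a sign $\sigma\in\{-1,1\}$, and a label \emph{plain} or \emph{blind}. The label blind is allowed only if $i\notin\Gamma$. There are at most $4d$ types. Whenever a type $k$ is under discussion, $i$ and $\sigma$ denote its direction and its sign.

Let $I_k$ be the set of indices $j\ne i$ if $k$ is plain, and the set of indices $j\notin\Gamma\cup\{i\}$ if $k$ is blind. A type $k$ and a point of $\{0,1\}^{I_k}$ form a \emph{move}. A plain move is an edge of the cube $\{0,1\}^d$, oriented along $\sigma\mathbf e_i$. A blind move is a bundle of such edges, one for each value of the coins. We set
\[
Z_k:=\big\{z\in[0,1]^d:\ z_j\in\{0,1\}\text{ for }j\in I_k,\ \text{ and }z_j=\tfrac12\text{ for }j\in\Gamma\text{ if $k$ is blind}\big\}.
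\]
Functions on $\{0,1\}^d$ are identified with their multilinear extensions to $[0,1]^d$.

\begin{definition}\label{def:cube}
(Cube problem). A \emph{cube problem} consists of $\Gamma$ and of costs $c_k:\{0,1\}^d\to[-1,1]$, where $c_k$ depends only on the coordinates in $I_k$.
\begin{enumerate}
\item A \emph{potential} is a function $\Psi:\{0,1\}^d\to[0,1]$ such that $\sigma\partial_i\Psi\le c_k$ on $Z_k$ for every $k$.
\item An \emph{$A$-circulation} is a family of functions $F_k:\{0,1\}^d\to[0,A]$, where $F_k$ depends only on the coordinates in $I_k$, such that
\begin{equation}\label{eq:circulation}
\sum_k\sigma(2z_i-1)F_k(z)=0\ \text{ for all }z,\qquad\sum_k2^{-d}\sum_{z\in\{0,1\}^d}F_k(z)c_k(z)\le-1.
\end{equation}
\end{enumerate}
\end{definition}

Along any move, the average increase of a potential is at most the cost. The first condition in \eqref{eq:circulation} says that the inflow equals the outflow at each vertex.

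\subsection{From interactive proofs to cube problems}

Let $\F$ be a field with $q$ elements, $q$ being a power of two. For $r\in\F^n$, we denote by $r[i\leftarrow a]$ the point $r$ with its $i$-th coordinate replaced by $a$.

\begin{definition}\label{def:chain}
(Chain). Let $L\ge1$ be such that $L+1$ is a power of two and $q\ge6L$. A \emph{chain} consists of polynomials $g_0,\dots,g_L$ on $\F^n$, of degree at most $3$ in each variable, and of indices $i_l$ and maps $R_l$ for $l<L$. We require that $g_0$ be constant, and that
\[
g_l(r)=R_l(r,h_{l,r}),\quad\text{where $h_{l,r}$ is the univariate polynomial }a\mapsto g_{l+1}(r[i_l\leftarrow a]).
\]
\end{definition}

The next lemma turns the protocol of \cite{LFKN,Shamir,Shen} into a cube problem.

\begin{lemma}\label{lemma:chain}
Given a chain, let $d\ge(n+6)\log_2q+\log_2(2L+2)$. There is a cube problem in dimension $d$ with the following properties.
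\begin{enumerate}
\item The set $\Gamma$ depends only on $n,q,L$. Each value $c_k(z)$ is computed in time polynomial in $d$ and $q$ from the indices $i_l$ and at most one evaluation of a map $R_l$ or of $g_L$.
\item If $g_0\ne1$, there is a potential.
\item If $g_0=1$, there is an $A$-circulation for every $A\ge(2L+2)q^7$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume equality in the condition on $d$. Indeed, one can add coordinates on which nothing depends, and along which all moves cost $1$.

A vertex encodes a \emph{phase} in $\mathbb Z/(2L+2)\mathbb Z$ and four registers. These are $r\in\F^n$, $v\in\F$, a univariate polynomial $h$ of degree at most $3$, and $a\in\F$. The coins are the bits of $a$. The phase is written in a cyclic Gray code, so that passing to the next phase flips one bit. Such a move is called an \emph{exit}. Consider the following table, where $0\le l<L$.
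\begin{center}
\begin{tabular}{c|c|c|c}
phase&free registers&exit condition&exit\\\hline
$2l$&$h,\ a$&$R_l(r,h)=v$&blind, cost $0$\\
$2l+1$&$r_{i_l},\ v$&$r_{i_l}=a$ and $v=h(a)$&plain, cost $0$\\
$2L$&none&$v=g_L(r)$&plain, cost $0$\\
$2L+1$&$v$&$v=1$&plain, cost $-1/2$
\end{tabular}
\end{center}
A plain move which flips a bit of a free register costs $0$. An exit with the indicated label which satisfies the exit condition has the indicated cost. Every other move costs $1$. Item 1.\ is clear.

We prove item 2. Set $\Psi_l(r,v):=1$ if $v=g_l(r)$, and $\Psi_l(r,v):=3(L-l)/q$ otherwise. Define
\[
\Psi:=\begin{cases}\Psi_l(r,v)&\text{in phase }2l,\ l\le L,\\ \Psi_{l+1}(r[i_l\leftarrow a],h(a))&\text{in phase }2l+1,\ l<L,\\ 1&\text{in phase }2L+1.\end{cases}
\]
Since $0\le\Psi\le1$, the moves of cost $1$ need no verification. In each phase $\Psi$ is independent of the free registers, and it is unchanged by the plain exits of cost $0$. Along an exit of cost $-1/2$ it changes by $3L/q-1\le-1/2$, because $g_0\ne1$.

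It remains to consider a blind exit from phase $2l$ with $R_l(r,h)=v$. If $v=g_l(r)$, then $\Psi$ starts from $1$ and cannot increase. Otherwise $h\ne h_{l,r}$, so these polynomials agree at three points at most. The average over $a$ of $\Psi$ after the exit is then at most $3/q+3(L-l-1)/q=\Psi_l(r,v)$.

We prove item 3. For each phase $j$ we define a law $\pi_j$ of the registers.
\begin{itemize}
\item Under $\pi_{2l}$, $l<L$, the pair $(r,a)$ is uniform, $v=g_l(r)$ and $h=h_{l,r}$.
\item $\pi_{2l+1}$ is obtained from $\pi_{2l}$ by replacing $(r,v)$ with $(r[i_l\leftarrow a],h(a))$. Under this law, $r$ is uniform and $v=g_{l+1}(r)$.
\item $\pi_{2L}:=\pi_{2L-1}$, and $\pi_{2L+1}$ is obtained from it by replacing $v$ with $1=g_0$.
\end{itemize}
The law $\pi_j$ is carried by the exit condition of phase $j$. We send the mass $\pi_j$ along the corresponding exit edges. For blind exits, this mass does not depend on $a$.

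The laws $\pi_{j-1}$ and $\pi_j$ have the same marginal on the registers which are not free in phase $j$. Fixing these registers defines a subcube, which therefore receives and emits the same mass. This mass is at most $q^{1-n}$, since $r$ is uniform and at most one of its coordinates is free. We route it along simple paths inside the subcube, at no cost.

The resulting flow is conserved at each vertex. It carries at most $q^{1-n}$ on each edge, and its total cost is $-1/2$. Let $F_k$ be $2^d$ times the mass of type $k$ on an edge. Then $F_k\le2^dq^{1-n}=(2L+2)q^7$. Each edge is counted twice in the second sum of \eqref{eq:circulation}, so this sum equals $-1$.
\end{proof}

\subsection{From cube problems to controlled diffusions}

\begin{prop}\label{prop:embedding}
There are universal integers $A_0$ and $C_0$ with the following property. Consider a cube problem in dimension $d$ and an integer $A\ge\max(d,A_0)$, and set $\delta:=A^{-C_0}$. There is a smooth $1$-Lipschitz function $V$, with $|V|\le1$, for which Problem \eqref{eq:model} satisfies the following.
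\begin{enumerate}
\item If there is a potential, then $J(\P)\ge-\delta-\err(\P)$ for every $\P\in\mathcal P_\U(\gamma)$.
\item If there is an $A$-circulation, then some feedback $u$ satisfies $\err(\P^u)=0$ and $J(\P^u)\le-30\delta$.
\item The values of $V$ and of its derivatives at $(t,x)$ depend on the costs through at most one number $c_k(z)$, where $(k,z)$ does not depend on the costs. Given access to this number, $V(t,x)$ can be computed within $\delta'$ in time polynomial in $A$ and $1/\delta'$.
\end{enumerate}
\end{prop}

Before the proof we introduce some objects and state three lemmas. Throughout, $A$ is large enough to absorb universal constants. We make no attempt to optimize the scales, and set
\begin{gather*}
\omega:=A^{-12},\qquad N:=A^{140},\qquad s:=N^{-3/2}=A^{-210},\qquad\tau:=A^{-840},\\
\Lambda:=A^{153},\qquad\alpha:=A^{-850},\qquad\beta:=\alpha A^{-158}.
\end{gather*}

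\paragraph{Reading bits from real coordinates.}
By rescaling a fixed smooth step, we obtain a smooth $1$-periodic function $\chi:\R\to[0,1]$ such that:
\begin{itemize}
\item $\chi(-y)=1-\chi(y)$, and $\chi=0$ on $[\omega,\frac12-\omega]$;
\item $\chi$ is non-increasing on $[-\omega,\omega]$ and non-decreasing on $[\frac12-\omega,\frac12+\omega]$;
\item $|\chi^{(l)}|=O(\omega^{-l})$ for each fixed $l$.
\end{itemize}
Set $\chi^\pm(y):=\int_0^y(\chi')^\pm$ and $\Xi(y):=\int_0^y(1-2\chi)$. These functions are smooth. Moreover $\Xi$ is periodic and $0\le\Xi(y)\le\mathrm{dist}(y,\mathbb Z)$. Let $N_j:=N$ if $j\in\Gamma$ and $N_j:=1$ otherwise. We define on $\R$
\[
p_j:=\chi(N_j\Phi),\qquad p_j^\pm:=\chi^\pm(N_j\Phi),\qquad\varphi_j:=\frac{\Xi(N_j\Phi)}{N_j\Phi'}.
\]
The functions $p_j^\pm$ are non-decreasing with values in $[0,N]$, and $p_j=\frac12+p_j^+-p_j^-$. For $y\in\R^d$ we set
\[
p(y):=(p_j(y_j))_{j\le d},\qquad p^t(y):=(S_{1-t}p_j(y_j))_{j\le d}.
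\]
If $F$ is multilinear, then $S_{1-t}(F\circ p)=F\circ p^t$. The next lemma shows that during a time $s$ the noise tosses the coins again, while it hardly affects the other bits.

\begin{lemma}\label{lemma:labels}
For every $j\le d$ we have the following.
\begin{enumerate}
\item $0\le\varphi_j\le2$ and $\nabla^*\varphi_j=2p_j-1$. Moreover $\langle\varphi_j,(p_j^+)'\rangle=\frac12+O(\omega)$ and $\langle\varphi_j,(p_j^-)'\rangle=O(\omega)$.
\item If $h\in\{p_j,p_j^+,p_j^-\}$, then $\|h'\|_\infty\le CN_j/\omega$ and $\|S_rh-h\|_{C^1}\le Cr(N_j/\omega)^3$.
\item If $j\in\Gamma$ and $r\ge s$, then $\|S_rp_j-\frac12\|_1\le\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\varphi_j(x)\le\Phi(-|x|)/\Phi'(x)\le2$ and $\nabla^*\varphi_j=-(\varphi_j\Phi')'/\Phi'=2p_j-1$. A change of variables gives $\langle\varphi_j,(p_j^\pm)'\rangle=\int_0^1\Xi\,(\chi')^\pm$. Both functions $(\chi')^\pm$ have integral one over a period. We have $\Xi=\frac12+O(\omega)$ on the support of $(\chi')^+$, and $\Xi=O(\omega)$ on that of $(\chi')^-$. This proves item 1.

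For each fixed $l\ge1$, we have $|h^{(l)}(x)|=O\big((N_j/\omega)^le^{-x^2/4}\big)$. Hence $\|\cL h\|_{C^1}\le C(N_j/\omega)^3$. Item 2.\ follows, since $S_r$ does not increase the $C^1$ norm.

By duality and \eqref{eq:gradient}, $\|S_r\nabla^*\varphi_j\|_1\le r^{-1/2}\|\varphi_j\|_1$. For $j\in\Gamma$,
\[
\|\varphi_j\|_1\le\int_\R\min\big(N^{-1},\Phi(-|x|)\big)dx\le N^{-7/8}\int_\R\Phi(-|x|)^{1/8}dx.
\]
Since $s^{-1/2}=N^{3/4}$ and $CN^{-1/8}\le\omega$, item 3.\ follows.
\end{proof}

\paragraph{Smoothing the costs.}
Fix a smooth function $\xi:\R\to[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $z\in[0,1]^d$, let $\hat z$ be a nearest point of $Z_k$, and set
\begin{align*}
\Delta_k(z)&:=\sum_{j\in I_k}z_j(1-z_j)+1_{\{k\text{ blind}\}}\sum_{j\in\Gamma}(z_j-\tfrac12)^2,\\
\tilde c_k(z)&:=1+A^{-3}-(1-c_k(\hat z))\,\xi(A^8\Delta_k(z)).
\end{align*}
The number $c_k(\hat z)$ is locally constant on $\{\Delta_k<1/4\}$. Therefore $\tilde c_k$ is smooth. It is independent of $z_i$, and satisfies $|\tilde c_k|\le2$ and $|\partial_j\tilde c_k|\le CA^8$. Every potential satisfies
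\begin{equation}\label{eq:smoothPotential}
\sigma\partial_i\Psi\le\tilde c_k\quad\text{on }[0,1]^d.
\end{equation}
Indeed, if $\Delta_k(z)\ge A^{-8}$, this follows from $|\partial_i\Psi|\le1$. Otherwise $|z-\hat z|_1\le2\Delta_k+\sqrt{d\Delta_k}\le A^{-3}/2$. As $|\partial_j\partial_i\Psi|\le2$, we get $\sigma\partial_i\Psi(z)\le c_k(\hat z)+A^{-3}\le\tilde c_k(z)$.

\paragraph{Time windows.}
We give the types disjoint time intervals $T_k$ of length $\tau$. They are placed so that $1-t\in[0,4d\tau]$ on plain windows and $1-t\in[s,s+4d\tau]$ on blind windows. Let $t\in T_k$, $j\in I_k\cup\{i\}$ and $h\in\{p_j,p_j^\pm\}$. Lemma \ref{lemma:labels} gives
\begin{equation}\label{eq:windows}
\begin{aligned}
\|S_{1-t}h-h\|_{C^1}&\le CA^{-174},&\|h'\|_\infty&\le CA^{12}&&\text{if $k$ is blind},\\
\|S_{1-t}h-h\|_{C^1}&\le CA^{-383},&\|h'\|_\infty&\le CA^{152}&&\text{if $k$ is plain}.
\end{aligned}
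\end{equation}

On $T_k$, let $\sigma(t)$ be the sign of $k$. Outside the windows, set $\sigma(t):=-1$ for $t<t_*$ and $\sigma(t):=1$ for $t\ge t_*$. The windows lie in $(0.9,1]$, so we can choose $t_*\in(0,0.9)$ such that $\int_0^1e^{t/2}\sigma(t)dt=0$. We measure controls from a base control which stays close to a corner of $\U$, namely
\[
\bar u(t):=-\sigma(t)\big(\tfrac1d-\beta\big)\mathbf 1,\qquad\bar x(t):=\int_0^te^{-(t-r)/2}\bar u(r)dr.
\]
Note that $\bar x(0)=\bar x(1)=0$. Given $\P$, set $Y_t:=X_t-\bar x(t)$ and $\mu_t:=\nu_t-\bar u(t)$. Then
\[
dY_t=(\mu_t-\tfrac12Y_t)dt+dB_t,\qquad Y_0=X_0,\qquad Y_1=X_1,
\]
and the condition $\nu_t\in\U$ is equivalent to
\begin{equation}\label{eq:oneSided}
-\beta\le\sigma(t)\mu_t^j\le\tfrac2d-\beta\quad\text{for all }j.
\end{equation}

\paragraph{An auxiliary cost.}
Outside the windows we set $w(t,y):=\sigma(t)\Lambda\sum_jy_j$. For $t\in T_k$ we set
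\begin{equation}\label{eq:w}
w(t,y):=\sigma\Big[\tilde c_k(p^t(y))\,S_{1-t}p_i^+(y_i)+S_{1-t}p_i^-(y_i)+\Lambda^2\sum_{j\ne i}y_j\Big].
\end{equation}
The first two terms in the bracket have first derivatives in $y$ bounded by $CA^8N^2/\omega=CA^{300}$, whereas $\Lambda^2=A^{306}$. Since the windows have total length at most $4d\tau$, we obtain
\begin{equation}\label{eq:gradw}
|\nabla w|_\infty\le2\Lambda^2,\qquad\int_0^1\sup_y|\nabla w(t,y)|_1\,dt\le2d\Lambda\le2A^{154}.
\end{equation}
We first study the cost
\[
I(\P):=\E^\P\int_0^1\mu_t\cdot\nabla w(t,Y_t)\,dt.
\]
During $T_k$, it charges for a push in direction $\sigma\mathbf e_i$ the price of the corresponding move. All other pushes are expensive.

\begin{lemma}\label{lemma:no}
If there is a potential, then $I(\P)\ge-\err(\P)-3\alpha A^{-4}$ for every $\P$.
\end{lemma}

\begin{proof}
Let $v(t,y):=\Psi(p^t(y))=S_{1-t}(\Psi\circ p)(y)$. Then $|\partial_jv|\le CN/\omega\le\Lambda$. We claim that
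\[
\sigma(t)\,\partial_j(w-v)\ge0\quad\text{for all }j.
\]
Outside the windows, and on $T_k$ for $j\ne i$, this holds because $\sigma(t)\partial_jw\ge\Lambda$. On $T_k$, inequality \eqref{eq:smoothPotential} and the monotonicity of $S_{1-t}p_i^\pm$ give
\begin{align*}
\sigma\partial_iv&=\sigma\partial_i\Psi(p^t)\big[(S_{1-t}p_i^+)'-(S_{1-t}p_i^-)'\big]\\
&\le\tilde c_k(p^t)(S_{1-t}p_i^+)'+(S_{1-t}p_i^-)'=\sigma\partial_iw.
\end{align*}
This proves the claim. With \eqref{eq:oneSided}, it yields $\mu_t\cdot\nabla(w-v)\ge-\beta|\nabla(w-v)|_1$. By \eqref{eq:duhamel},
\[
\E^\P\int_0^1\mu_t\cdot\nabla v(t,Y_t)\,dt=\langle\rho_1^\P-1,\Psi\circ p\rangle\ge-\err(\P).
\]
Using \eqref{eq:gradw}, we conclude that $I(\P)\ge-\err(\P)-3\beta A^{154}$.
\end{proof}

\begin{lemma}\label{lemma:yes}
If there is an $A$-circulation, then some feedback $u$ satisfies $\err(\P^u)=0$ and $I(\P^u)\le-\alpha/3$.
\end{lemma}

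\begin{proof}
We decompose the proof into four steps.

\emph{1. An almost balanced flux.} Set
\[
\theta_k(y):=\sigma\varphi_i(y_i)F_k(p(y))\,\mathbf e_i,\qquad M_k(z):=\sigma(2z_i-1)F_k(z).
\]
The function $M_k$ is multilinear and bounded by $A$ on $[0,1]^d$. Its first and second partial derivatives are bounded there by $4A$. We have $\nabla^*\theta_k=M_k\circ p$ by Lemma \ref{lemma:labels}, and $\sum_kM_k=0$ by \eqref{eq:circulation}.

Let $\theta(t):=\theta_k/\tau$ on $T_k$, and $\theta(t):=0$ outside the windows. The effect of this flux on the terminal density is
\[
\cE:=\int_0^1S_{1-t}\nabla^*\theta(t)\,dt=\sum_k\frac1\tau\int_{T_k}\big(M_k\circ p^t-M_k\circ p\big)dt.
\]
This function is smooth and $\gamma(\cE)=0$. Since $M_k$ depends only on the coordinates in $I_k\cup\{i\}$, we can use \eqref{eq:windows}. For blind $k$, the integrand and its first partial derivatives are bounded by $CAd\cdot A^{-174}A^{12}\le CA^{-160}$. For plain $k$ the bound is smaller. Summing over $k$,
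\begin{equation}\label{eq:defect}
\|\cE\|_\infty+\max_j\|\partial_j\cE\|_\infty\le CA^{-159}.
\end{equation}

\emph{2. Exact correction.} Define
\[
\tilde\theta(t):=\frac12\int_0^\infty\nabla S_r\cE\,dr+\frac t2\nabla\cE,\qquad\rho_t:=1+\alpha\Big(\int_0^tS_{t-r}\nabla^*\theta(r)\,dr-t\cE\Big).
\]
Since $\nabla S_r=e^{-r/2}S_r\nabla$, estimate \eqref{eq:defect} gives $|\tilde\theta|_\infty\le CA^{-159}$. Since $\gamma(\cE)=0$, we have $\nabla^*\tilde\theta(t)=\cE-t\cL\cE$. Hence
\begin{equation}\label{eq:FP}
\rho_t=1+\alpha\int_0^tS_{t-r}\nabla^*(\theta-\tilde\theta)(r)\,dr.
\end{equation}
Moreover $\rho_0=\rho_1=1$ and $|\rho_t-1|\le C\alpha A^2\le1/2$.

\emph{3. The feedback.} Let $\mu:=\alpha(\theta-\tilde\theta)/\rho$. Since $\sigma(t)\theta^j(t)\ge0$, we have $\sigma(t)\mu^j\ge-2\alpha|\tilde\theta|_\infty\ge-\beta$. Also $|\mu^j|\le4\alpha A/\tau+\beta\le1/d$. Thus \eqref{eq:oneSided} holds, and
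\[
u(t,x):=\bar u(t)+\mu(t,x-\bar x(t))
\]
takes values in $\U$. By \eqref{eq:FP} and Lemma \ref{lemma:duhamel} item 2., $Y_t\sim\rho_t\gamma$ under $\P^u$. In particular $X_1\sim\gamma$. By \eqref{eq:gradw},
\begin{equation}\label{eq:Iu}
\frac{I(\P^u)}\alpha=\int_0^1\langle\theta-\tilde\theta,\nabla w\rangle\,dt=\sum_k\frac1\tau\int_{T_k}\langle\theta_k,\nabla w(t)\rangle\,dt+O(A^{-5}).
\end{equation}

\emph{4. The cost.} Let $t\in T_k$. Neither $F_k(p)$ nor $\tilde c_k(p^t)$ depends on $y_i$. Therefore
\[
\langle\theta_k,\nabla w(t)\rangle=\langle\varphi_i,(S_{1-t}p_i^+)'\rangle\,\gamma\big(F_k(p)\tilde c_k(p^t)\big)+\langle\varphi_i,(S_{1-t}p_i^-)'\rangle\,\gamma(F_k(p)).
\]
By Lemma \ref{lemma:labels} and \eqref{eq:windows}, the two one-dimensional scalar products are $\frac12+O(\omega)$ and $O(\omega)$.

Under $\gamma$, the event $\{p\in\{0,1\}^d\}$ has probability at least $1-4d\omega$, and conditionally on it $p$ is uniform. For $j\in I_k$ we have $|p_j^t-p_j|\le\omega$ by \eqref{eq:windows}. Together with Lemma \ref{lemma:labels} item 3., this gives $\gamma(\Delta_k(p^t))\le Cd\omega$. By Markov's inequality, outside a set of measure $CA^9\omega=CA^{-3}$ we have both $p\in\{0,1\}^d$ and $\Delta_k(p^t)\le A^{-8}/2$. In that case $\tilde c_k(p^t)=c_k(p)+A^{-3}$. As $F_k\le A$, it follows that
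\[
\langle\theta_k,\nabla w(t)\rangle=\frac12\,2^{-d}\sum_zF_k(z)c_k(z)+O(A^{-2}).
\]
There are at most $4A$ types. So \eqref{eq:Iu} and \eqref{eq:circulation} yield $I(\P^u)\le\alpha(-\frac12+O(1/A))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embedding}]
It remains to express $I$ as a cost on the state. Consider the times $0$, $1$, $t_*$ and the endpoints of the windows. Let $\zeta:[0,1]\to[0,1]$ be a smooth cutoff which vanishes within distance $A^{-1200}$ of these times and equals $1$ beyond twice this distance. We take its first two derivatives bounded by $A^C$. Set
\[
V_0:=-(\partial_t+\cL)(\zeta w),\qquad V_1(t,y):=V_0(t,y)\,\xi(|y|^2/A^4).
\]
Recall that $|\mu_t|_1\le2$. By It\^o's formula and \eqref{eq:gradw}, uniformly in $\P$,
\[
\E^\P\int_0^1V_0(t,Y_t)\,dt=\E^\P\int_0^1\zeta(t)\,\mu_t\cdot\nabla w(t,Y_t)\,dt=I(\P)+O(dA^{-1200}\Lambda^2).
\]
The last error is $O(\alpha/A)$. The derivative bounds in the proof of Lemma \ref{lemma:labels} show that $V_0$ and its gradient in $(t,y)$ are bounded by $A^C(1+|y|)$. Also, $Y_t$ is within distance $2$ of a standard Gaussian vector, and $d\le A$. Replacing $V_0$ by $V_1$ therefore changes the expectation by $O(A^Ce^{-A})$. We define
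\[
V(t,x):=\frac{100\,\delta}\alpha\,V_1(t,x-\bar x(t)).
\]
This function is smooth, since $V_1$ vanishes near the jumps of $\bar u$. If $C_0$ is large enough, then $100\delta\le\alpha$, and $V$ is $1$-Lipschitz and bounded by $1$. We have
\[
J(\P)=\frac{100\,\delta}{\alpha}\,I(\P)+O(\delta/A).
\]
Items 1.\ and 2.\ now follow from Lemmas \ref{lemma:no} and \ref{lemma:yes}.

The costs enter $V$ near $(t,x)$ only through the number $c_k(\hat z)$, where $t\in T_k$ and $z=p^t(x-\bar x(t))$. This number is needed only when $\Delta_k(z)\le A^{-8}$, in which case $\hat z$ is determined on $I_k$ by a rough approximation of $z$. The rest of the formula is an explicit expression in one-dimensional Gaussian integrals. Their integrands have derivatives bounded by $A^C$, so Riemann sums evaluate them in the required time. This proves item 3.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{th:lower}]
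A chain can be lengthened by trivial steps $R_l(r,h)=h(r_{i_l})$. So we can make $L+1$ a power of two by at most doubling it. We take for $q$ the least power of two with $q\ge6L$, and construct $\F$ by exhaustive search. The chains below have $L=O(n^2)$, so that $(2L+2)q^7=O(n^{16})$. We may thus apply Lemma \ref{lemma:chain} and Proposition \ref{prop:embedding} with $A:=d^{17}$ and $\delta=d^{-17C_0}$.

\emph{1. The oracle bound.} Let $n:=\lfloor cd/\log d\rfloor$. Let $g$ be a polynomial on $\F^n$ of degree at most $2$ in each variable. Its partial sums
\[
g_l(r):=\sum_{x\in\{0,1\}^{n-l}}g(r_1,\dots,r_l,x),\qquad0\le l\le n,
\]
form a chain with $i_l=l+1$ and $R_l(r,h)=h(0)+h(1)$, followed by trivial steps. If $c$ is small, the condition on $d$ in Lemma \ref{lemma:chain} holds. We obtain a function $V$ such that each call requires at most one value of $g$. If $g_0=0$, every $\delta$-value is at least $-3\delta$. If $g_0=1$, every $\delta$-value is at most $-29\delta$.

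We now use the argument of \cite{JKRS,AW}. Let $D\subset\F^n$ have fewer than $2^n$ points. By a dimension count, some nonzero multilinear polynomial vanishes on $D$. It is nonzero at some $x\in\{0,1\}^n$. We normalize it to equal $1$ there, and multiply it by the multilinear indicator of $x$. The product $g^D$ has degree at most $2$ in each variable, vanishes on $D$, and has sum $1$ over $\{0,1\}^n$.

Consider a deterministic algorithm reading fewer than $2^n$ values of $g$. The set of polynomials producing a given transcript is invariant under the addition of $g^D$, where $D$ is the set of points read. It thus contains equally many polynomials with $g_0=0$ and with $g_0=1$. Hence, for uniformly distributed $g$, the output has the same conditional law given $g_0=0$ and given $g_0=1$. The same holds for a randomized algorithm, by conditioning on its randomness. It cannot succeed with probability $2/3$ in both cases.

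\emph{2. Hardness.} Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is $\PS$-complete, see \cite{AroraBarak}. We may assume that each of its $n$ variables occurs at most three times. To achieve this, replace the occurrences of a variable by new variables, quantified existentially and innermost, and tie them to the original one by a cycle of implications.

We follow \cite{Shen}. Replace each negated variable by $1-r_i$, and each clause with literals $\ell_j$ by $1-\prod_j(1-\ell_j)$. Let $g_L$ be the product over the clauses. We construct the chain backwards from $g_L$, repeating two operations for each quantifier, starting with the innermost one.
\begin{itemize}
\item Linearize each variable in turn, by $R(r,h)=r_ih(1)+(1-r_i)h(0)$.
\item Eliminate the quantified variable, by $R(r,h)=h(0)h(1)$ for $\forall$ and by $R(r,h)=1-(1-h(0))(1-h(1))$ for $\exists$.
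\end{itemize}
All individual degrees stay at most $3$, and $g_0$ is the truth value of the formula. This gives a function $V$ which can be evaluated within $\delta/8$ in polynomial time.

We convert $V$ into a network. Take a grid on $[0,1]\times[-A,A]^d$ whose cells have diameter at most $\delta/8$. Each coordinate has polynomially many intervals. Each bit of the index of the interval is a step function of one variable. It agrees with a network of polynomial size outside a set of any prescribed inverse polynomial measure. We feed these bits to a Boolean circuit computing $V$ within $\delta/8$ at a corner of the cell, using the gates $1-x$ and $(x+y-1)^+$. Finally we truncate the output to $[-1,1]$.

In polynomial time we obtain a network within $\delta/2$ of $V$ in $L^2(dt\otimes\gamma)$. By Lemma \ref{lemma:duhamel} item 3., using it instead of $V$ changes every $J(\P)$ by at most $\delta$. For this network,
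\begin{equation}\label{eq:gap}
\begin{cases}J(\P)\ge-2\delta-\err(\P)\ \text{ for all }\P&\text{if }g_0=0,\\ J^*\le-29\delta&\text{if }g_0=1.\end{cases}
\end{equation}
Any $\delta$-value therefore decides the formula.

\emph{3. The penalized problem.} The instances of both previous steps satisfy \eqref{eq:gap}. Taking $\Q=\P$ in \eqref{eq:penalized} gives $\cJ_\epsilon^*\le J^*$. Now let $g_0=0$ and let $(\P,\Q)$ be admissible in \eqref{eq:penalized}. The variation norm $\Delta$ of $\Q-\P$ satisfies $\err(\P)\le\Delta$ and, by Pinsker's inequality, $H(\Q|\P)\ge\Delta^2/2$. The penalized cost is thus at least
\[
J(\P)-\Delta+\frac{\Delta^2}{2\epsilon}\ge-2\delta-2\Delta+\frac{\Delta^2}{2\epsilon}\ge-2\delta-2\epsilon\ge-4\delta.
\]
An approximation of $\cJ_\epsilon^*$ within $\delta$ again separates the two cases.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The cheap control of Proposition \ref{prop:embedding} is a feedback, while the lower estimate holds for all controls. So Theorem \ref{th:lower} remains valid for controls defined on the canonical space, as in \cite{BOR2}.
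\item The process $\sqrt r\,X_{\log r}$, $r\in[1,e]$, is a Brownian motion with a bounded controlled drift. The unbounded term $-X_t/2$ is therefore not the source of the difficulty.
\item One can add uncontrolled coordinates to a hard instance. Hence, for small $\delta$ and every $d\ge1/\delta$, case (K3) requires $\exp(\delta^{-c})$ calls. The bound of Theorem \ref{th:upper} item 2.\ must thus be exponential in a power of $1/\delta$. We do not determine the best power.
\end{enumerate}
\end{remark}

\section{A Monte Carlo procedure for the constrained problem}\label{sec:upper}

In this section Hypotheses \ref{hyp:coef} and \ref{hyp:feas} are in force. A \emph{random function} is a Borel function of its argument and of a finite family of random variables, called its \emph{seed}. The same seed is used for all arguments. Storing the seed thus allows us to recompute the function consistently at any point.

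The proof of Theorem \ref{th:upper} requires two lemmas, which are proved in the Appendices.

\begin{lemma}\label{lemma:picard}
(Unconstrained problem). Let $\psi$ be Borel with $|\psi|\le\Lambda$, where $\Lambda\ge1$, and let $\delta\in(0,1]$. There is a random feedback $u$ such that
\[
\E\big[J(\P^u)+\langle\rho_1^{\P^u},\psi\rangle\big]\le\inf_{\P\in\mathcal P_\U(\gamma)}\big\{J(\P)+\langle\rho_1^\P,\psi\rangle\big\}+\delta.
\]
Its seed has size $O(dQ)$. Computing $u(t,x)$ takes at most $Q$ calls and evaluations of $\psi$, and $O(dQ)$ operations, where
\[
Q\le\min\big\{(2d\Lambda/\delta)^C,\ (2\log(3d))^{C\log(2\Lambda/\delta)}\big\}.
\]
\end{lemma}

\begin{lemma}\label{lemma:density}
(Density estimator). Let $u$ be a feedback and $n_0\ge1$. There is a random function $\hat\rho_t(x)$, computed from at most $n_0^2$ values of the drift $b(\cdot,\cdot,u)$ with $O(dn_0^2)$ operations, such that for all $t\in(0,1]$,
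\[
\E\|\hat\rho_t\|_2^2\le C,\qquad\|\E\hat\rho_t-\rho_t^{\P^u}\|_2\le C2^{-n_0}.
\]
\end{lemma}

We regard (K1) as (K2) with $\psi_1=0$. Set $\Lambda:=4/\delta$. We define a closed convex set $\cC$ of multipliers in a Hilbert space, terminal costs $\psi_y$ for $y\in\cC$, and a constraint map $\Theta$:
\begin{align*}
&\text{(K2)}&\cC&:=[0,\Lambda]^m\subset\R^m,&\psi_y&:=\textstyle\sum_iy_i\psi_i,&\Theta(\P)&:=(\langle\rho_1^\P,\psi_i\rangle)_{i\le m};\\
&\text{(K3)}&\cC&:=\{y\in L^2(\gamma):|y|\le\Lambda\},&\psi_y&:=y,&\Theta(\P)&:=\rho_1^\P-\lambda.
\end{align*}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of this space. In both cases the projection $\Pi$ onto $\cC$ is a pointwise truncation.

\begin{procedure}\label{proc}
Fix a step $h>0$ and integers $K,n_0$. Set $y^0:=0$. For $0\le k<K$, do the following with fresh seeds.
\begin{itemize}
\item Let $u^k$ be given by Lemma \ref{lemma:picard} for the terminal cost $\psi_{y^k}$ and accuracy $\delta/8$. Set $\P^k:=\P^{u^k}$.
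\item Let $\hat\rho^k$ be given by Lemma \ref{lemma:density} for $u^k$. In case (K2), draw $G\sim\gamma$ and set $\hat\Theta^k:=(\hat\rho_1^k(G)\psi_i(G))_{i\le m}$. In case (K3), set $\hat\Theta^k:=\hat\rho_1^k-\lambda$.
\item Set $y^{k+1}:=\Pi(y^k+h\hat\Theta^k)$.
\end{itemize}
The output $\bar\P$ is the control which draws all the seeds and a uniform index $k<K$ at time $0$, and then applies $u^k$.
\end{procedure}

\begin{proof}[Proof of Theorem \ref{th:upper}]
\emph{1. Accuracy.} In case (K3), feasibility and Lemma \ref{lemma:duhamel} give $\|\lambda\|_2^2\le e$. Thus in both cases $\E\|\hat\Theta^k\|^2\le D:=Cm$. Given the past and $u^k$, the mean of $\hat\Theta^k$ is within $C\sqrt m\,2^{-n_0}$ of $\Theta(\P^k)$. We choose
\[
h:=\frac\delta{4D},\qquad K:=\Big\lceil\frac{\Lambda^2}{2h}\Big\rceil=O(m\delta^{-3}),\qquad n_0:=\lceil C\log(2m/\delta)\rceil,
\]
so that this bias times the diameter of $\cC$ is at most $\delta/8$.

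The difference $(y,\Theta(\P))-\langle\rho_1^\P,\psi_y\rangle$ does not depend on $\P$. Also, $(y,\Theta(\P))\le0$ when $y\in\cC$ and $\P$ is feasible. Lemma \ref{lemma:picard} therefore gives
\begin{equation}\label{eq:lagrangian}
\E\big[J(\P^k)+(y^k,\Theta(\P^k))\big]\le J^*+\delta/8.
\end{equation}
Fix a deterministic $y\in\cC$. Since $\Pi$ is $1$-Lipschitz,
\[
\|y^{k+1}-y\|^2\le\|y^k-y\|^2-2h(\hat\Theta^k,y-y^k)+h^2\|\hat\Theta^k\|^2.
\]
We average over $k$, take expectations and use \eqref{eq:lagrangian}. This yields
\[
J(\bar\P)+(y,\Theta(\bar\P))\le J^*+\frac\delta2+\frac{\|y\|^2}{\Lambda^2}.
\]
The choice $y=0$ gives $J(\bar\P)\le J^*+\delta/2$. There is also $y\in\cC$ with $\|y\|\le\Lambda$ and $(y,\Theta(\bar\P))=\Lambda\,\err(\bar\P)$. Since $|J|\le1$, we get $\Lambda\,\err(\bar\P)\le4$. Hence $\bar\P$ is a $\delta$-solution.

Draw the seeds and $k$, a uniform time $t$ and $G\sim\gamma$. The variable $\hat\rho_t^k(G)f(t,G,u^k(t,G))$ has bounded second moment, and its mean is within $\delta/4$ of $J(\bar\P)$. With probability at least $9/10$, the average of $O(\delta^{-2})$ independent copies is within $\delta/2$ of $J(\bar\P)$. It is then a $\delta$-value.

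\emph{2. Cost.} In case (K2) we store the vectors $y^k$. As $|\psi_{y^k}|\le m\Lambda$, each iteration has polynomial cost.

In case (K3) we store only the seeds. One value of $y^{k+1}$ is recomputed from at most $1+n_0^2Q$ calls and values of $y^k$, and one value of $\lambda$. The total number of calls is therefore $O\big(\delta^{-2}(3n_0^2Q)^{K+1}\big)$. This gives the stated bound, by the second estimate on $Q$. The recursion has depth $K$, and each level needs polynomial memory by the first estimate on $Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:main}]
\emph{1.} Hardness follows from \eqref{eq:gap} with $j_0=-29\delta$. Conversely, a $\delta$-value decides the problem. We show that the above algorithm, run with accuracy $\delta/2$, can be implemented with finite precision. Let $S$ be the size of the instance.

Here $\cH(t,x,p)=V(t,x)-|p|_1/d$. We replace the minimizer $u^*$ by the Lipschitz map with coordinates $-d^{-1}\max(-1,\min(1,100p_j/\delta))$. It attains the minimum in \eqref{eq:hamiltonian} up to $\delta/100$. By \eqref{eq:verification} below, this adds at most $\delta/100$ to \eqref{eq:lagrangian}, which the previous proof tolerates.

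The output is now obtained from $S^C$ real random variables by a computation of depth $S^C$. With probability at least $99/100$, all Gaussian seeds are bounded by $S^C$, and all time gaps which occur are at least $2^{-S^C}$. On this event the intermediate quantities are bounded by $2^{S^C}$. Indeed, multipliers and controls are truncated, and $\cH$ grows linearly in $p$. Each operation, including the evaluation of $V$, then has a Lipschitz constant at most $2^{S^C}$. Keeping polynomially many bits therefore changes the output by at most $\delta/2$.

We obtain an algorithm using polynomial space and polynomially many random bits, which returns a $\delta$-value with probability greater than $2/3$. Enumerating the random bits and taking a majority vote makes the decision deterministic. Without the constraint, the same implementation runs in randomized polynomial time.

\emph{2.} We give a Merlin--Arthur protocol for quantified Boolean formulas. Consider the instance satisfying \eqref{eq:gap}. Merlin sends a network $u$ of polynomial size, which Arthur truncates to $\U$. By Lemma \ref{lemma:density}, the average of $n$ independent copies of $\hat\rho_t$ is within $C(n^{-1/2}+2^{-n_0})$ of $\rho_t^{\P^u}$, in root mean square $L^2(\gamma)$ norm. By sampling $(t,x)$, Arthur can thus estimate both $J(\P^u)$ and $\err(\P^u)$ within $\delta$, in polynomial time and with probability at least $2/3$. Rounding is handled as in item 1.

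Arthur accepts if these estimates are at most $-20\delta$ and $2\delta$ respectively. Suppose that the estimates are accurate. If the formula is true, a $\delta$-solution is accepted. If it is false, every $u$ with $\err(\P^u)\le3\delta$ has $J(\P^u)\ge-5\delta$, so every network is rejected. Hence $\PS\subset\MA$. The reverse inclusion is classical.
\end{proof}

\appendix
\section*{Appendices}

\section{Multilevel Picard approximation of the feedback}

The scheme below is a variant of the one in \cite{HJK}. We give a proof because we need a feedback, and because our data are only measurable.

\begin{proof}[Proof of Lemma \ref{lemma:picard}]
\emph{1. A fixed point.} By Hypothesis \ref{hyp:coef}, $\cH$ is $1$-Lipschitz in $p$ for $|\cdot|_\infty$, and $|\cH(t,x,0)|\le1$. Set
\[
\ell:=\log(60\Lambda/\delta)\ge4,\qquad\vartheta:=\ell^{-1/2},\qquad a:=64\ell.
\]
For a random vector field $z$ on $[0,1)\times\R^d$, define
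\begin{align*}
\|z\|&:=\sup_{t,x}\sqrt{1-t}\;e^{-a(1-t)}\big(\E|z(t,x)|_\infty^2\big)^{1/2},\\
\cG z(t,\cdot)&:=\nabla S_{1-t}\psi+\int_t^1\nabla S_{r-t}\cH(r,\cdot,z(r,\cdot))\,dr.
\end{align*}
Splitting the integral at its midpoint gives
\[
\sqrt{1-t}\int_t^1\frac{e^{-a(r-t)}}{\sqrt{(r-t)(1-r)}}\,dr\le\frac4{\sqrt a}=\frac\vartheta2.
\]
By \eqref{eq:gradient}, it follows that $\|\E\cG z-\E\cG z'\|\le\frac\vartheta2\|z-z'\|$. Also $\|\cG0\|\le\Lambda+2$. Hence $\cG$ has a deterministic Borel fixed point $z^*$, with $\|z^*\|\le6\Lambda$.

Let $\P\in\mathcal P_\U(\gamma)$. Apply \eqref{eq:duhamel} to $\psi$ at time $1$ and to $\cH(r,\cdot,z^*(r,\cdot))$ at time $r$. Integrating in $r$ and using $z^*=\cG z^*$, we find a constant $v^*$, independent of $\P$, such that
\begin{equation}\label{eq:verification}
J(\P)+\langle\rho_1^\P,\psi\rangle=v^*+\E^\P\int_0^1\big[f(t,X_t,\nu_t)+b(t,X_t,\nu_t)\cdot z^*_t-\cH(t,X_t,z^*_t)\big]dt,
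\end{equation}
where $z_t^*:=z^*(t,X_t)$. The bracket is non-negative. For the feedback $u:=u^*(\cdot,\cdot,z)$ it is at most $2|z-z^*|_\infty(t,X_t)$. By Lemma \ref{lemma:duhamel} item 3.\ and the Cauchy--Schwarz inequality, the expected excess cost of $u$ is at most
\begin{equation}\label{eq:excess}
4\sqrt e\,e^a\|z-z^*\|.
\end{equation}

\emph{2. The scheme.} Let $G\sim\gamma$, and let $U$ be independent with the arcsine law on $(0,1)$. Set $r:=t+(1-t)U$ and $x_h:=e^{-h/2}x+\sqrt{1-e^{-h}}\,G$. By \eqref{eq:gradient},
\[
\hat\cG z(t,x):=\Big[\kappa(1-t)\psi(x_{1-t})+\pi\sqrt{(r-t)(1-r)}\,\kappa(r-t)\,\cH\big(r,x_{r-t},z(r,x_{r-t})\big)\Big]G
\]
is an unbiased estimator of $\cG z(t,x)$. We have $\E|G|_\infty^2\le C\log(3d)$. So, for $(U,G)$ independent of $(z,z')$,
\[
\|\hat\cG0\|\le C\Lambda\sqrt{\log(3d)},\qquad\|\hat\cG z-\hat\cG z'\|\le C\sqrt{\log(3d)}\,\|z-z'\|.
\]

Fix an integer $M$ and set $z_0:=0$. Let $z_n$ be the sum over $0\le l<n$ of the average of $M^{n-l}$ copies of $Z_l$, all the copies being independent. Here $Z_0:=\hat\cG0$ and $Z_l:=\hat\cG z_l-\hat\cG z_{l-1}$. The two terms of $Z_l$ use the same $(U,G)$ and fresh copies of $z_l$ and $z_{l-1}$. By telescoping, $\E z_n=\E\cG z_{n-1}$.

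For independent centered random vectors $\xi_j$, Nemirovski's inequality \cite{DGVW} states that $\E|\sum_j\xi_j|_\infty^2\le C\log(3d)\sum_j\E|\xi_j|_\infty^2$. Hence $e_n:=\|z_n-z^*\|$ satisfies
\[
e_n\le\frac\vartheta2e_{n-1}+C\log(3d)\Big(\Lambda M^{-n/2}+\sum_{l=1}^{n-1}M^{-(n-l)/2}(e_l+e_{l-1})\Big).
\]
Take $M:=\lceil C'\vartheta^{-4}\log^2(3d)\rceil$ with $C'$ a large universal constant. By induction, $e_n\le6\Lambda\vartheta^n$. For $n:=\lceil130\,\ell/\log\ell\rceil$ we have $\vartheta^n\le e^{-65\ell}$. Then \eqref{eq:excess} with $z=z_n$ is at most $\delta$.

\emph{3. Cost.} The number $Q_n$ of evaluations needed for $z_n(t,x)$ satisfies $Q_n\le\sum_{l<n}M^{n-l}(2+Q_l+Q_{l-1})$, with $Q_0=Q_{-1}=0$. Thus
\[
Q_n\le(5M)^n\le e^{C\ell}(\log(3d))^{C\ell/\log\ell}.
\]
This gives the second bound on $Q$. For the first one, note that $(\log(3d))^{\ell/\log\ell}\le\max(e^\ell,3d)$. This is clear if $\ell\ge\log(3d)$. Otherwise it follows from the fact that $x/\log x$ is increasing on $[e,\infty)$.
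\end{proof}

\section{Estimation of the marginal densities}

The estimator is a randomized parametrix expansion, in the spirit of \cite{BK}.

\begin{proof}[Proof of Lemma \ref{lemma:density}]
Write $b_r(x):=b(r,x,u(r,x))$, so that $|b_r|\le1$. For $t=t_0>t_1>\dots>t_n>0$, set $s_j:=t_{j-1}-t_j$. The integral of $\prod_js_j^{-1/2}$ over this simplex is $a_nt^{n/2}$, where $a_n:=\pi^{n/2}/(n/2)!$. Iterating \eqref{eq:duhamel} gives, for bounded $h$,
\begin{equation}\label{eq:series}
\langle\rho_t^{\P^u},h\rangle=\sum_{n\ge0}\int\gamma\Big((b_{t_n}\cdot\nabla S_{s_n})\cdots(b_{t_1}\cdot\nabla S_{s_1})h\Big)dt_1\cdots dt_n.
\end{equation}
Indeed, the remainder of order $n$ is at most $a_n\sup|h|$, which tends to $0$.

Draw $(t_1,\dots,t_n)$ with density proportional to $\prod_js_j^{-1/2}$. This is done by rescaling a Dirichlet vector whose law does not depend on $t$. Draw also independent vectors $G_1,\dots,G_n\sim\gamma$. Starting from $Y_0:=x$, set
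\[
Y_j:=e^{-s_j/2}Y_{j-1}+\sqrt{1-e^{-s_j}}\,G_j,\qquad G_j':=\sqrt{1-e^{-s_j}}\,Y_{j-1}-e^{-s_j/2}G_j.
\]
Define $D_0:=1$ and
\[
D_n(t,x):=a_nt^{n/2}\prod_{j=1}^n\sqrt{s_j}\,\kappa(s_j)\,b_{t_j}(Y_j)\cdot G_j'.
\]
The map $(Y_{j-1},G_j)\mapsto(Y_j,G_j')$ is an orthogonal involution. Hence, if $x\sim\gamma$, the vectors $Y_n,G_n',\dots,G_1'$ are independent and standard Gaussian given the times, and
\[
Y_{j-1}=e^{-s_j/2}Y_j+\sqrt{1-e^{-s_j}}\,G_j'.
\]
We integrate successively in $G_1',\dots,G_n'$. This shows that $\E\|D_n(t,\cdot)\|_2^2\le a_n^2$. By \eqref{eq:gradient}, it also shows that $\E\langle D_n(t,\cdot),h\rangle$ is the $n$-th term of \eqref{eq:series}. Since $a_n\le C2^{-n}$, the function $\hat\rho_t:=\sum_{n\le n_0}D_n(t,\cdot)$ has the required properties.
\end{proof}

\end{document}
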